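# Adding One Neuron Can Make Gradient Descent Reach a Global Minimum from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing the bad local minima of a neural network loss does not make training succeed, because a descent method can still run off to infinity or stall at a saddle point. We show that one added neuron, with three scalar parameters and a data-independent regularizer, overcomes all three obstacles. Consider a smooth hinge loss and any network that is able to classify the training set. After the modification, every local minimum is global, and every stationary point yields a global minimum of the original loss. Moreover, gradient flow from any initial point stays bounded and minimizes the original loss from some time on. For smooth networks the same holds for gradient descent. The running time can be exponential, and we show that this is unavoidable.

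## 1 Introduction

Neural networks are trained by gradient methods on non-convex losses, and in practice these methods usually fit the training set. A common way to study this is to ask whether the loss has bad local minima. In general it does. Liang, Sun, Lee and Srikant [1] proved, however, that for binary classification they can all be removed by adding one exponential neuron and a regularizer to an arbitrary network. Kawaguchi and Kaelbling [2] extended this to several outputs and to differentiable convex losses. Sohl-Dickstein and Kawaguchi [3] removed all bad critical points from any loss with minimum value zero, using two extra scalars.

These results need almost no assumption on the network, but they do not imply that training succeeds. The bad minima are moved to infinity, and [2] gives examples in which the original weights remain at a bad local minimum while an added parameter diverges. Saddle points are a second difficulty. The analysis in [1] covers only stationary points of order at least $2q$, where $q$ is the degree of a polynomial separating the data.

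Results with stronger conclusions need much larger models. Liang, Sun and Srikant [4, 5] obtain coercive losses with only good local minima, for particular architectures with more neurons than samples. Global convergence theorems such as [6, 7, 8] require wide networks and suitable initializations. Welper [9] and Abbe and Sandon [10] make gradient methods emulate other algorithms, using a large purpose-built network and a prescribed initial point. One would like a result that keeps the single neuron and the arbitrary network of [1] and also guarantees that training succeeds.

### 1.1 Our Contributions

We prove such a result. Unlike the neuron of [1], ours is placed after the output of the network, and our regularizer involves the original weights.

- We recover the conclusions of the main theorem of [1]. Every local minimum of the new loss is global, and it minimizes the original loss and the training error. We also prove the last two properties for every first-order stationary point.
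- From **every** initial point, gradient flow stays bounded and is globally optimal for the original problem from some time on. This includes ReLU networks. For smooth networks it also holds for gradient descent with a small constant step size. To our knowledge, this is the first such guarantee obtained by adding a bounded number of neurons to an arbitrary network.
- We bound the number of steps and extend the result to several classes. For ReLU networks, we also give a coercive loss with one added neuron whose local minima all have zero training error.

The result does not give an efficient training method. The regularizer leads the weights past a dense sequence of candidates, and the neuron stops this search only when the data are fitted. Section 4.4 shows that exponential time is necessary in this generality. A dense search that halts on success goes back to Mårtensson's universal stabilizer in adaptive control [11], and the idea of encoding an algorithm in a loss function appears in [9, 10]. Our task is to realize the search as the gradient dynamics of one fixed loss that has no bad stationary point anywhere.

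Section 2 fixes notation, Section 3 states the main result, and Section 4 gives the extensions. Section 5 explains the proof and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

**Networks, loss and error.** The dataset is $\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{-1,1\}$. A network is a real function $f(x;\theta)$ with $\theta\in\mathbb R^p$, and we write $f_i(\theta)=f(x_i;\theta)$. The empirical loss and the training error are
$$L_n(\theta)=\sum_{i=1}^n\ell(-y_if_i(\theta)),\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\mathbb I\{y_if_i(\theta)\le0\}.$$

**Margins.** Let $\mu(\theta)=\min_i y_if_i(\theta)$. Fix a target margin $M\ge0$ and put
$$\mathcal G=\{\mu>M\},\qquad \mathcal B=\{\mu\le M+1\},\qquad \mathcal S=\{\mu\ge4(M+1)\}.$$
Our goal is to reach $\mathcal G$, which contains both $\mathcal S$ and the complement of $\mathcal B$.

**Gradients.** Consider a loss $\Phi(z,f_1(\theta),\dots,f_n(\theta))$, where $z$ consists of $\theta$ and auxiliary parameters, $\Phi\in C^1$, and the $f_i$ are locally Lipschitz. A *gradient* is any vector given by the chain rule when each $\nabla f_i$ is replaced by an element of the Clarke subdifferential $\partial f_i$. A point is *stationary* if zero is a gradient there.

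*Gradient descent* is the iteration $z_{t+1}=z_t-\eta\zeta_t$, where $\zeta_t$ is a gradient at $z_t$. A *gradient flow* is an absolutely continuous curve such that $-\dot z(t)$ is a gradient at $z(t)$ for almost every $t$.

The set of gradients is nonempty, compact, convex and upper semicontinuous in $z$. Hence flows exist locally and can be continued as long as they stay in a compact set. Also, uniform limits of linearly interpolated descent sequences, as $\eta\to0$, are flows [13, §7].

## 3 Main Result

### 3.1 Assumptions

**Assumption 1 (Loss function).** The function $\ell$ is non-decreasing and $C^2$, and $\ell'(0)>0$. We rescale it so that $\ell'(0)=1$.

This is weaker than the assumption on the loss in [1]. Every $\theta\in\mathcal G$ satisfies $R_n(\theta)=0$ and $L_n(\theta)\le n\ell(-M)$. If $\ell$ attains its minimum, as smooth hinge losses do, we choose $M$ with $\ell(-M)=\min\ell$. Then
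$$\mathcal G\subseteq\arg\min L_n\cap\arg\min R_n.\tag{1}$$
For the logistic loss, $M$ can be chosen to make $n\ell(-M)$ as small as desired.

**Assumption 2 (Realizability).** Some $\theta$ satisfies $R_n(\theta)=0$, and the output layer of $f$ is linear or affine.

By scaling the output layer, some $\theta$ then has $\mu(\theta)>4(M+1)$. This is the only use of Assumption 2.

**Assumption 3 (Regularity).** Each $f_i$ is locally Lipschitz, and is either $C^1$ or definable in an o-minimal structure.

This covers fully connected, convolutional and residual networks with ReLU, sigmoid or tanh units. It implies the following chain rule [12, Section 5]. Along any absolutely continuous curve, for almost every $t$,
$$\tfrac{d}{dt}f_i(\theta(t))=\langle g,\dot\theta(t)\rangle\quad\text{for all }g\in\partial f_i(\theta(t)).\tag{2}$$

### 3.2 Main Result

**The neuron.** Let $S(t)=10t^3-15t^4+6t^5$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $S\in C^2$, $S(1-t)=1-S(t)$, $0\le S'\le2$, and $S'\ge1$ on $[\frac14,\frac34]$. The added neuron has the sigmoidal activation
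$$\sigma(t)=2S\Big(\frac12+\frac{t}{8(M+1)}\Big)-1 .$$
With three new scalars $a,b,w$ and $z=(\theta,a,b,w)$, the new network is
$$\tilde f(x;z)=s(a,b,w)\,\sigma(f(x;\theta)),$$
where the output weight $s$ is defined in (3) below.

**The regularizer.** Fix any dense sequence $\xi_1,\xi_2,\dots$ in $\mathbb R^p$. Independent Gaussian vectors, for example, are almost surely dense. Define
$$\gamma(b)=\xi_1+\sum_{k\ge1}(\xi_{k+1}-\xi_k)S(b-3k-2),\qquad \lambda(b)=1+\sum_{k\ge1}S(b-3k-2),$$
$$P(b)=\sum_{k\ge1}\frac{S(b-3k)-S(b-3k-1)}{k^2},\qquad \chi(b)=S\Big(8\min_{k\ge1}\big|b-3k-\tfrac32\big|-1\Big),$$
$$V(b)=\int_b^\infty\frac{\chi(t)}{1+t^2}\,dt,\qquad \psi(w)=\frac34+\frac14\tanh(w-\sin w).$$
All these functions are $C^2$. We have $0\le P\le1$, $0<V<4$ and $\frac12<\psi<1$, and $\psi$ is strictly increasing.

The parameter $b$ acts as a clock. On the *test interval* $[3k,3k+2]$ we have $\gamma=\xi_k$ and $\lambda=k$, while $P$ rises and then falls. On the *transfer interval* $(3k+2,3k+3)$ we have $P=0$ and $\chi=1$, while $\gamma$ moves to $\xi_{k+1}$.

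Let $\varphi(t)=t\ell'(-t)$. Since $\varphi'(0)=1$, we can fix $\varepsilon\in(0,1]$ with $\frac12\le\varphi'\le2$ on $[-\varepsilon,\varepsilon]$. Put $\beta=\varepsilon/256$, $\alpha=\beta/(1000n)$, and
$$s=\psi(w)\Big(\alpha P(b)+\frac{\varepsilon a^2}{2(1+a^2)}\Big),\qquad Q=\beta V(b)(1-a^2)^2+\lambda(b)\|\theta-\gamma(b)\|^2.\tag{3}$$
Thus $0\le s\le\varepsilon$. The new loss is
$$\tilde L_n(z)=\sum_{i=1}^n\ell\big(-y_i\tilde f(x_i;z)\big)+n\big[\ell(0)-\ell(-s)\big]+\psi(w)Q.\tag{4}$$
The last two terms form a nonnegative regularizer. It depends on the dataset only through $n$, and on the network only through $p$.

**Theorem 1.** *Under Assumptions 1–3, the following statements hold.*

1. *The loss $\tilde L_n$ attains its minimum. Every local minimum is global and has $\theta\in\mathcal G$.*
2. *Every stationary point of $\tilde L_n$ has $\theta\in\mathcal G$.*
3. *Every gradient flow of $\tilde L_n$, from any initial point, extends to all $t\ge0$, is bounded, and has $\theta(t)\in\mathcal G$ for all large $t$.*
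4. *For every $z_0$ there is $\eta_0>0$ such that gradient descent from $z_0$, with any step size $\eta\in(0,\eta_0]$, reaches $\theta_t\in\mathcal G$ in finitely many steps. If the $f_i$ have locally Lipschitz gradients, then also the iterates are bounded, $\nabla\tilde L_n(z_t)\to0$, and $\theta_t\in\mathcal G$ for all large $t$.*

**Remarks.** (i) By (1), part 1 gives the conclusions of [1, Theorem 1] for the loss (4). Its statement about local minima uses only Assumption 1. Parts 2–4 exclude the saddle points and the divergence described in the introduction.

(ii) There is no condition on the width, the depth or the initialization. For smooth networks a backtracking rule removes the need to know $\eta_0$; see Appendix D.

(iii) Parts 3 and 4 assert optimality for the original problem. A limit point of the iterates need not minimize $\tilde L_n$ itself.

The added neuron can be discarded after training.

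**Corollary 1.** *At every stationary point of $\tilde L_n$, the outputs $\tilde f(x;z)$ and $f(x;\theta)$ have the same sign for all $x$.*

## 4 Extensions

### 4.1 Number of Steps

Given $z_0=(\theta_0,a_0,b_0,w_0)$, let $C=\tilde L_n(z_0)-n\ell(0)+1$. Lemma 1 below shows that $C\ge1$. Call $k\ge1$ a *stopping index* if
$$3k\ge|b_0|\quad\text{and}\quad\big\{\theta:\|\theta-\xi_k\|\le\sqrt{2C/k}\big\}\subseteq\mathcal S.\tag{5}$$
Such an index exists, because $\mathcal S$ has nonempty interior and every open ball contains infinitely many $\xi_k$.

**Proposition 1.** *In the smooth case of Theorem 1, let $k$ be a stopping index and $A=\max_{j\le k}\|\xi_j\|$. Let $H$ bound the norm and the Lipschitz constant of each $\nabla f_i$ on $\{\|\theta\|\le A+\sqrt{2C}+1\}$. There is a polynomial $\Pi=\Pi(n,k,C,A,H)$, depending only on $\ell$, such that one may take $\eta_0=1/\Pi$, and at most $\Pi/\eta$ iterates have $\theta_t\notin\mathcal G$.*

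### 4.2 Several Classes and Other Losses

Suppose that $f$ has $m\ge2$ outputs. The margin of a sample is now its correct output minus its largest other output. We use the rescaled cross-entropy loss and one unit with $m$ outputs:
$$\ell(v,y)=\frac m{m-1}\Big(\log\sum_je^{v_j}-v_y\Big),\qquad \sigma(v)_j=\prod_{j'\ne j}S\Big(\frac{v_j-v_{j'}}{4(M+1)}\Big).$$
In the regularizer and in the choice of $\varepsilon$, replace $\ell(-t)$ by $\ell_0(t)=\ell(t\mathbf e_y,y)$, which does not depend on $y$. Thus $\varphi(t)=-t\ell_0'(t)$.

**Proposition 2.** *(a) Under Assumptions 2 and 3, Theorem 1 holds in this multi-class setting.*

*(b) Let $J(\theta)$ be any objective with the regularity of Assumption 3, and let $\tau>\inf J$ and $\rho>0$. Take $n=\varepsilon=1$ in (3). Then Theorem 1, with $J$ in place of the $f_i$, holds for the loss $s\,S((J-\tau)/\rho)+\psi Q$ and the set $\mathcal G=\{J<\tau+\rho\}$.*

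Part (b) modifies the loss rather than the network. It covers regression and non-realizable data whenever such a level $\tau$ is known.

### 4.3 A Coercive Loss for ReLU Networks

The loss (4) is not coercive, although its gradient flows are bounded. If coercivity is the goal, as in [4], a simpler neuron suffices for ReLU networks. Let $f$ be fully connected, with biases and with $L$ hidden layers of ReLU or leaky ReLU units. For any $\nu>0$, define
$$\hat f(x;\theta,a)=\max\{-|a|,\min\{|a|,f(x;\theta)\}\},$$
$$\hat L_n(\theta,a)=\sum_{i=1}^n\ell\big(-y_i\hat f(x_i;\theta,a)\big)+\big(n-\tfrac12\big)|a|+\nu\|\theta\|^{L+2}.$$

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\ell$ be convex and nonnegative. Then $\hat L_n$ is coercive, and every local minimum of $\hat L_n$ has $R_n(\theta)=0$.*

**Remark.** The corresponding theorems in [4] use at least $n+1$ rectified quadratic neurons. A trainable clipping level appears in [14], and the linear term in $|a|$ is analogous to the margin term of the $\nu$-SVM [15]. Proposition 3 makes no claim about convergence.

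### 4.4 Limits of Any Modification

Call a loss $\Phi(z,f_1(\theta),\dots,f_n(\theta))$ a *local modification* if $\Phi$ is $C^1$ and does not depend on $f$. It may have any finite number of auxiliary parameters. The loss (4) and the single-neuron loss of [1] are examples.

Consider the single sample $x_1=y_1=1$. For $p\ge2$ and $\theta=(\vartheta,v)\in\mathbb R^{p-1}\times\mathbb R$, let
$$f^{\xi}(x;\theta)=v\,x\,S\big((4-\|\vartheta-\xi\|^2)/3\big),\qquad\xi\in\mathbb R^{p-1}.$$
These networks are $C^2$ and satisfy Assumptions 2 and 3.

**Proposition 4.** *Fix any local modification.*

*(a) Suppose a deterministic method chooses $T<(r/5)^{p-1}$ points in turn, using only the loss and its gradient at the earlier points. Then for some $\|\xi\|\le r$, the network $f^\xi$ has training error $1$ at all these points.*

*(b) If the loss is coercive for every $f^\xi$, then for some $f^\xi$ it has a local minimum with training error $1$.*

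**Remark.** Part (a) uses the classical resisting oracle argument [16]. For these networks, $\mathcal S$ contains the unit ball around $(\xi,4M+5)$. Let the sequence $(\xi_k)$ begin by cycling sufficiently often through a $\frac12$-net of the ball of radius $r+4M+5$. For fixed $\ell$ and $M$, with $z_0=0$ and $r\ge10$, Proposition 1 then gives $r^{O(p)}$ steps. This matches (a) up to a constant factor in the exponent. Part (b) shows that Theorem 1 cannot be obtained with a coercive local modification.

## 5 Proof Idea

### 5.1 Important Lemmas

Write $\sigma_i=\sigma(y_if_i(\theta))$ and define
$$h(\theta)=\sum_i(1-\sigma_i),\qquad E(\theta,s)=\sum_i\big[\ell(-s\sigma_i)-\ell(-s)\big],\qquad G(\theta)=\sum_i\max_{g\in\partial f_i(\theta)}\|g\|.$$
Since $\sigma$ is odd,
$$F(z):=\tilde L_n(z)-n\ell(0)=E(\theta,s)+\psi(w)Q .$$
We work with $F$ from now on and write $e=\partial E/\partial s$.

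**Lemma 1.** *For $0\le s\le\varepsilon$:*

*(a) $h\ge0$, with equality exactly on $\mathcal S$, and $h\ge\frac12$ on $\mathcal B$.*

*(b) $E(\theta,0)=0$ and $h/2\le e\le4\min\{h,n\}$. In particular, $E\ge sh/2$ and $F\ge0$.*

*(c) Every gradient of $E$ with respect to $\theta$ has norm at most $sG(\theta)$.*

**Lemma 2.** *Let $\theta\in\mathcal B$ and $N\ge\max\{n,\,1/\varepsilon,\,|a|,\,|b|,\,\|\gamma'(b)\|,\,G(\theta)\}$. Then every gradient of $F$ at $z$ has norm at least $10^{-7}N^{-10}$.*

**Lemma 3.** *Let $k$ be a stopping index for $z_0$, and let $w_-=2\pi\lfloor w_0/(2\pi)\rfloor$. The set*
$$K=\big\{z:\ F(z)\le C,\ \ -3k\le b\le3k+\tfrac{13}8,\ \ w_-\le w\le w_0\big\}$$
*is compact and contains $z_0$. At every point with $F\le C$:*

*(a) $\partial_bF=0$ if $3k+\frac{11}8\le b\le3k+\frac{13}8$.*

*(b) $\partial_bF\le0$ if $b\le3$.*

*(c) $0\le\partial_wF\le4C|w-w_-|$.*

### 5.2 Proof Sketch of Theorem 1

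By Lemma 1, the derivative $e$ detects even one sample with a small margin. When there is such a sample, stationarity in $a$ forces $a=0$. The loss then decreases as the clock advances. On a transfer interval the neuron's output weight is zero, so the data cannot obstruct the movement of $\theta$. This is the content of Lemma 2.

Near $b=3k+\frac32$ the function $V$ is flat, and only the data term drives the clock. For a stopping index $k$, the penalty $k\|\theta-\xi_k\|^2$ confines $\theta$ to $\mathcal S$, where this drive vanishes. So the clock cannot pass that point, which is the main part of Lemma 3.

A trajectory therefore stays in a compact set, on which it loses a definite amount of loss per unit of time spent in $\mathcal B$. It can spend only a finite time there.

Finally, the factor $\psi$ removes all local minima with $F>0$, much as the factor in [3] does. Its derivative vanishes at every multiple of $2\pi$, which prevents $w$ from diverging.

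## 6 Conclusions

One added neuron can remove the bad local minima of an arbitrary network without sending gradient descent to infinity. With the regularizer (4), every stationary point is optimal for the original problem, and training reaches an optimal network from every initialization. The worst-case running time is exponential for every local modification. Efficient guarantees must therefore use more information about the network than realizability and smoothness.

## Appendix

### A Proof of Lemma 1

(a) We have $|\sigma|\le1$, and $\sigma(t)=1$ exactly when $t\ge4(M+1)$. Also $\sigma(0)=0$ and $0\le\sigma'\le1/(2(M+1))$. Hence $\sigma(t)\le\frac12$ for $t\le M+1$.

(b) At $s=0$ we have $E=0$ and $e=h$. For $s>0$,
$$e=\sum_i\big[\ell'(-s)-\sigma_i\ell'(-s\sigma_i)\big]=\sum_i\frac{\varphi(s)-\varphi(s\sigma_i)}s\in[h/2,\,2h],$$
by the choice of $\varepsilon$. Finally, $h\le2n$.

(c) Such a gradient equals $-s\sum_i\ell'(-s\sigma_i)\,\sigma'(y_if_i)\,y_ig_i$ with $g_i\in\partial f_i$. Here $0\le\sigma'\le\frac12$. Also $\ell'(0)=1$, and $0\le\ell'(-t)=\varphi(t)/t\le2$ for $0<|t|\le\varepsilon$. ∎

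### B Proof of Lemma 2

Differentiating $F$ gives
$$\partial_aF=\psi a\Big[\frac{\varepsilon e}{(1+a^2)^2}-4\beta V(1-a^2)\Big],\tag{6}$$
$$\partial_bF=\psi\Big[\alpha eP'-\frac{\beta\chi\,(1-a^2)^2}{1+b^2}+\lambda'\|\theta-\gamma\|^2-2\lambda\langle\theta-\gamma,\gamma'\rangle\Big].\tag{7}$$
By Lemma 1, $\frac14\le e\le4n$. Suppose that some gradient has norm $\delta<10^{-7}N^{-10}$.

Since $(1-a^2)(1+a^2)^2\le2$, $V<4$ and $32\beta=\varepsilon/8$, the bracket in (6) is at least $\varepsilon/(8(1+a^2)^2)$. Therefore
$$|a|\le\frac{16(1+a^2)^2}{\varepsilon}\,\delta\le64N^5\delta\le\frac12.\tag{8}$$
In particular, $(1-a^2)^2\ge\frac12$.

**Case 1: $b$ lies in no transfer interval.** Then $\gamma'=0$ and $\lambda'=0$. For $b\le3$ we have $P'=0$. On the $k$-th test interval, $k^2\le1+b^2\le26k^2$ and $P'\le2/k^2$. In both situations, $P'\le52/(1+b^2)$.

If $\chi(b)=1$, the bracket in (7) is at most
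$$\frac{208n\alpha-\beta/2}{1+b^2}\le-\frac{\alpha}{4(1+b^2)}.$$
If $\chi(b)<1$, then $b-3k-1\in(\frac14,\frac34)$ for some $k$. Hence $P'\le-k^{-2}\le-1/(1+b^2)$, and the bracket is again at most $-\alpha/(4(1+b^2))$.

Since $\psi>\frac12$ and $\alpha\ge1/(256000N^2)$, we obtain
$$\delta\ge\frac{\alpha}{16N^2}\ge\frac1{4096000\,N^4}.$$
This contradicts the bound on $\delta$.

**Case 2: $b$ lies in a transfer interval.** Then $P=P'=0$, $\chi=1$, $0\le\lambda'\le2$ and $s\le a^2$.

The $\theta$-component of the gradient is $g+q$, where $g$ is a gradient of $E$ and $q=2\psi\lambda(\theta-\gamma)$. Lemma 1(c) and (8) give $\|g\|\le a^2N\le64N^6\delta$. Since $2\psi\lambda\ge1$,
$$\|\theta-\gamma\|\le\|q\|\le65N^6\delta\le1 .$$
Now (7) yields
$$\frac1{2048N^3}\le\frac{\beta}{4(1+b^2)}\le\delta+2\|q\|^2+N\|q\|\le196N^7\delta .$$
Thus $\delta\ge N^{-10}/401408$, again a contradiction. ∎

### C Proof of Lemma 3

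The set $K$ is closed and contains $z_0$. On $K$ we have $Q\le2C$, $\lambda\ge1$ and
$$V(b)\ge\int_{3k+2}^{3k+3}\frac{dt}{1+t^2}\ge\frac1{37k^2}.$$
Consequently,
$$\|\theta\|\le\max_{j\le k}\|\xi_j\|+\sqrt{2C},\qquad(1-a^2)^2\le74Ck^2/\beta.\tag{9}$$
So $K$ is compact.

(a) In this range of $b$, the bound $Q\le2C$ gives $k\|\theta-\xi_k\|^2\le2C$. By (5), $\theta\in\mathcal S$, so $e=0$. Also $\chi$, $\lambda'$ and $\gamma'$ vanish. Hence every term in (7) is zero.

(b) For $b\le3$, the derivatives $P'$, $\lambda'$ and $\gamma'$ vanish. The remaining term in (7) is nonpositive.

(c) We have $\partial_wF=(\psi'/\psi)(se+\psi Q)$. By Lemma 1, $0\le se\le4sh\le8E$. Thus $0\le\partial_wF\le16\psi'F$. Finally, $\psi'(w)\le(1-\cos w)/4\le|w-w_-|/4$. ∎

### D Proofs of Theorem 1 and Corollary 1

**Part 1.** Choose $j$ with $\xi_j\in\mathcal S$. Then $F(\xi_j,1,3j,0)=0$, so $\min F=0$.

Suppose that $F(z)>0$, and decrease $w$ by an arbitrarily small amount. Then $\psi$ strictly decreases, and $s$ and $E$ do not increase.

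- If $Q>0$, the term $\psi Q$ strictly decreases.
- If $Q=0$, then $E>0$, so $s>0$ and $h>0$. Now $s$ strictly decreases, and so does $E$, since $e\ge h/2$.

Hence every local minimum has $F=0$ and is global. At such a point, $Q=0$ gives $a^2=1$, so $s>0$. Then $0=E\ge sh/2$ gives $\theta\in\mathcal S\subseteq\mathcal G$.

**Part 2.** By Lemma 2, a stationary point has $\theta\notin\mathcal B$.

For the remaining parts, fix $z_0$ and take $K$ from Lemma 3. The quantities in Lemma 2 are bounded on $K$ by some $N$. Put $\delta=10^{-7}N^{-10}$.

**Part 3.** By (2), every flow satisfies $\frac d{dt}F(z(t))=-\|\dot z(t)\|^2$ almost everywhere. So $F\le C$ along the flow.

By Lemma 3(a), $b$ cannot cross the interval $[3k+\frac{11}8,3k+\frac{13}8]$. By Lemma 3(b), it cannot fall below $-3k$. Lemma 3(c) and Grönwall's inequality give $w_-\le w(t)\le w_0$. The flow therefore stays in $K$ and extends to all $t\ge0$.

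Since $\int_0^\infty\|\dot z\|^2dt\le C$, Lemma 2 gives
$$\operatorname{meas}\{t:\theta(t)\in\mathcal B\}\le C/\delta^2.\tag{10}$$
Gradients are bounded on $K$, so $t\mapsto\mu(\theta(t))$ is Lipschitz, say with constant $c>0$. If $\theta(t)\notin\mathcal G$, then $\theta$ lies in $\mathcal B$ throughout $[t,t+1/c]$. By (10), this cannot happen for arbitrarily large $t$.

**Part 4, smooth case.** Let $D\ge1$ bound $\|\nabla F\|$ on $K$. Let $\Lambda\ge1$ be a Lipschitz constant of $\nabla F$ on every closed ball of radius $\frac14$ centered in $K$. Set
$$\eta_0=\min\{1/\Lambda,\ 1/(4D),\ 1/(4C)\}.$$
For $z\in K$, $\eta\le\eta_0$ and $z^+=z-\eta\nabla F(z)$, Taylor's inequality gives
$$\eta\le\frac1{4C},\qquad\|z^+-z\|\le\frac14,\qquad F(z^+)\le F(z)-\frac\eta2\|\nabla F(z)\|^2.\tag{11}$$
These conditions and Lemma 3 imply $z^+\in K$:

- If $b\ge3k+\frac{11}8$, then $b^+=b$. Otherwise $b^+\le b+\frac14\le3k+\frac{13}8$.
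- If $b\le3$, then $b^+\ge b$. Otherwise $b^+>2>-3k$.
- We have $w\ge w^+\ge w-4C\eta(w-w_-)\ge w_-$.

Thus all iterates lie in $K$. Summing (11) gives $\sum_t\|\nabla F(z_t)\|^2\le2C/\eta$, so the gradients tend to zero. By Lemma 2,
$$\#\{t:\theta_t\in\mathcal B\}\le\frac{2C}{\eta\delta^2}.\tag{12}$$
All other iterates have $\theta_t\in\mathcal G$.

One may instead choose each step size by halving $1/(4C)$ until (11) holds. The resulting step sizes are at least $\eta_0/2$, and the same proof applies.

**Part 4, general case.** Let $T=C/\delta^2+1$. If the claim fails, there are step sizes $\eta_j\to0$ and descent sequences from $z_0$ that never reach $\mathcal G$. Interpolate each sequence linearly with time step $\eta_j$. Stop it at time $T$, or earlier if its distance from $K$ reaches $1$.

These curves are uniformly Lipschitz. Along a subsequence, the stopping times converge to some $T'\le T$ and the curves converge uniformly to a gradient flow on $[0,T']$. This flow stays in $K$ by part 3. So the early stop does not occur for large $j$, and $T'=T$.

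Since $\mathcal G$ is open, the limiting flow avoids $\mathcal G$. It therefore has $\theta(t)\in\mathcal B$ throughout $[0,T]$, contradicting (10). ∎

**Corollary 1.** Since $\sigma$ preserves signs, it suffices to show that $s>0$. If $s=0$, then $a=0$ and $P(b)=0$, which implies $P'(b)=0$ and $\chi(b)=1$. Stationarity in $\theta$ and Lemma 1(c) give $\theta=\gamma(b)$. Then (7) gives $\partial_bF=-\psi\beta/(1+b^2)\ne0$, a contradiction. ∎

### E Proof of Proposition 1

On $K$ we have $|b|\le3k+2$, $\|\gamma'\|\le4A$ and $G\le nH$, and (9) bounds $|a|$. So $N$, and hence $1/\delta$, can be bounded by a polynomial in $n,k,C,A,H$.

Within distance $\frac14$ of $K$ we still have $b<3k+2$. There, $\gamma$ and its first two derivatives are $O(A)$, and $\lambda$ and its first two derivatives are $O(k)$. The functions $\sigma$, $P$, $V$, $\psi$, $a^2/(1+a^2)$ and $\ell|_{[-\varepsilon,\varepsilon]}$ are bounded, together with their first two derivatives, by a constant depending only on $\ell$.

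The $f_i$ enter $F$ only through $\sigma$. The product and chain rules, with (9), therefore bound $D$ and $\Lambda$ by polynomials in the same quantities. The claim follows from the formula for $\eta_0$ and from (12). ∎

### F Proof of Proposition 2

Apart from regularity, the proofs of Lemmas 2 and 3 and Theorem 1 use only three facts about the data term:

- Lemma 1 holds with some locally bounded function $G$.
- The set $\mathcal S$ has nonempty interior.
- The sets $\mathcal G$, $\mathcal B$ and $\mathcal S$ are defined, as in Section 2, by three increasing thresholds on a locally Lipschitz function.

The last two facts are immediate in both settings, using $-J$ in (b). It remains to check Lemma 1.

(a) Let $u_i=\sigma(f(x_i;\theta))$, and put
$$h=\sum_i\big(1-(u_i)_{y_i}\big),\qquad E=\sum_i\big[\ell(su_i,y_i)-\ell_0(s)\big].$$
Lemma 1(a) follows from the definition of $\sigma$ and from $S(\frac14)\le\frac12$.

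At most one coordinate of $u_i$ is nonzero. If $u_i=t\mathbf e_{y_i}$ with $t\in[0,1]$, sample $i$ contributes $1-t$ to $h$. Its contribution to $e$ is
$$\frac{\varphi(s)-\varphi(st)}s\in\Big[\frac{1-t}2,\ 2(1-t)\Big].$$
If $u_i=t\mathbf e_j$ with $j\ne y_i$, it contributes $1$ to $h$, and its contribution to $e$ is
$$\frac{\varphi(s)}s+\frac m{m-1}\cdot\frac{t\exp(st)}{\exp(st)+m-1}\in\Big[\frac12,\,4\Big].$$
At $s=0$ these expressions are read as limits. Summing over $i$ proves Lemma 1(b).

The functions $\ell(\cdot,y)$ and $\sigma$ have bounded derivatives. So Lemma 1(c) holds with $G$ equal to a constant times the sum of the maximal subgradient norms of all outputs.

(b) Take $h=S((J-\tau)/\rho)$, $E=sh$, $\mathcal S=\{J\le\tau\}$ and $\mathcal B=\{J\ge\tau+\rho/2\}$. Then $e=h\in[0,1]$, and Lemma 1 holds with $G=(2/\rho)\max_{g\in\partial J}\|g\|$. ∎

### G Proof of Proposition 3

Coercivity follows from $\ell\ge0$.

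For $t\in(0,1]$, let $\theta^{(t)}$ be obtained from $\theta$ by multiplying all weights by $t$ and the biases of layer $l$ by $t^l$. Put $u=t^{L+1}$. Positive homogeneity gives
$$f(x;\theta^{(t)})=uf(x;\theta),\qquad\hat f(x;\theta^{(t)},ua)=u\hat f(x;\theta,a).$$

Suppose that $(\theta,a)\ne0$ and $R_n(\theta)>0$. Let $m_i=y_i\hat f(x_i;\theta,a)$. Every $m_i$ is at most $|a|$, and at least one is nonpositive. Convexity gives $\ell'(-um_i)\le1$ when $m_i>0$, and $\ell'\ge0$ everywhere. Hence
$$\frac d{du}\Big[\sum_i\ell(-um_i)+\big(n-\tfrac12\big)u|a|\Big]\ge-(n-1)|a|+\big(n-\tfrac12\big)|a|=\frac{|a|}2.$$
If $\theta\neq0$, then $\|\theta^{(t)}\|$ is also strictly increasing in $t$. So $\hat L_n(\theta^{(t)},ua)$ is strictly increasing on $(0,1]$, and $(\theta,a)$ is not a local minimum.

It remains to exclude the origin. Choose $\theta$ with $\mu(\theta)\ge1$. As $t\to0$,
$$\hat L_n(\theta^{(t)},u)=n\ell(-u)+\big(n-\tfrac12\big)u+O(t^{L+2})=\hat L_n(0,0)-\frac u2+o(u).$$
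Thus the origin is not a local minimum either. ∎

### H Proof of Proposition 4

The network $f^\xi$ vanishes outside the closed cylinder $Z_\xi=\{z:\|\vartheta-\xi\|\le2\}$. Outside $Z_\xi$, its modified loss and gradient agree with those of the zero network, whose loss is $F^0(z)=\Phi(z,0)$.

(a) Take a maximal $5$-separated subset of the ball $\{\|\xi\|\le r\}$. The balls of radius $5$ around its points cover that ball, so it has at least $(r/5)^{p-1}$ points. The corresponding cylinders are disjoint.

Run the method on $F^0$. Its $T$ points miss some cylinder $Z_\xi$. By induction, the method chooses the same points for $f^\xi$, and $f^\xi=0$ at all of them.

(b) Take $\xi$ and $\xi'$ with disjoint cylinders. At every point, $F^0$ equals the loss for $f^\xi$ or the loss for $f^{\xi'}$. Hence $F^0$ is coercive and has a minimizer $z^*$.

This point lies outside one of the two cylinders, say $Z_\xi$. The loss for $f^\xi$ agrees with $F^0$ near $z^*$, so $z^*$ is a local minimum of that loss. Since $f^\xi=0$ there, the training error is $1$. ∎
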